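# SINGULAR VALUE GAPS FOR LOCAL AND GLOBAL OPTIMALITY IN THE TT FORMAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a critical point of full TT (tensor train) rank for the best approximation problem in order $d$, with ranks at most $r\ge2$. Let $\rho$ be the largest ratio, over the unfoldings, of the spectral norm of the residual to the smallest nonzero singular value of the approximant. The gap condition of Rohwedder and Uschmajew for a positive definite Hessian amounts to $(d-1)\rho<1$. With $m=\min\{d,r\}$, we show that the best factor that can replace $d-1$, uniformly in the mode sizes, lies between $\frac1\pi\ln m-1$ and $\frac2\pi\ln m+6$. The best factor that guarantees global optimality is of order $\sqrt m$, and it is $\sqrt d+O(\log d)$ if $r\ge d$. Both criteria extend to strongly convex functionals. For least squares approximation with $r\ge d$, the worst-case local rate of a forward and backward ALS sweep is $K_{d-1}^2\rho^2(1+O(\rho))$ as $\rho\to0$, where $K_{d-1}=\frac1\pi\ln d+O(1)$ is the norm of triangular truncation.

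**Key words.** ALS, tensor train, singular value gap, local convergence, global optimality, triangular truncation

**AMS subject classifications.** 15A69, 15A60, 65K10, 90C26

## 1. Introduction

Low-rank approximation of a matrix is governed by a single number. If $X$ is a critical point of the distance from $Y$ on the matrices of rank $r$, the ratio $\|Y-X\|_2/\sigma_r(X)$ decides whether the Hessian is positive definite and whether $X$ is the unique best approximation. When this ratio is below one, its square is the local rate of alternating least squares [13]. A tensor of order $d$ in the TT format [12] has $d-1$ unfoldings, each with such a ratio. Their maximum $\rho$ is easy to compute when the data are given as tensor trains, so it is natural to ask how much it still decides.

Rohwedder and Uschmajew [15] proved local linear convergence of the alternating linear scheme (ALS) of [9], assuming that the Hessian is positive definite modulo the redundancy of the parametrization. They verified this assumption in the following situation [15, Theorem 4.2]. For each $k$, the last retained singular value of the $k$-th unfolding of $Y$ exceeds the first discarded one by a factor of more than $d-1$, and the unfolding of $X$ is sufficiently close to the truncated SVD. These hypotheses enter their proof only through the inequality $(d-1)\rho<1$. They regard the condition as pessimistic, and we ask what the correct factor is.

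Several related results have appeared since. The Riemannian Hessian on the TT manifold is computed in [14]. Curvature bounds with factors of order $d$ and $\sqrt d$ are proved in [6] and [3]. These lead to optimality criteria in terms of the Frobenius norm of the residual, which can be arbitrarily large for fixed $\rho$. For matrices, the curvature bound in the spectral norm is due to Barber and Ha [4]. The explicit ALS rate in [13] is also confined to matrices, and higher orders are left open there. We are not aware of an improvement of the factor $d-1$, or of a lower bound for it.

The answer is that the local and the global question have different thresholds. Let the TT ranks be at most $r\ge2$, put $m=\min\{d,r\}$, and allow arbitrary mode sizes. At critical points of full TT rank, the best factor that guarantees a positive definite Hessian is of order $\log m$. The best factor that guarantees global optimality is of order $\sqrt m$. For $r\ge d$ we also find the leading term of the global factor, and the exact leading coefficient of the worst-case ALS rate as $\rho\to0$. The leading constant of the local factor is determined only up to a factor of two.

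The proof in [15] estimates the coupling of each pair of components separately. We use instead that all couplings across one cut form a single matrix product, so that their sum obeys the same bound as one of them. The curvature term of the Hessian therefore comes from a triangular matrix with bounded corners. The norm of such a matrix is a classical subject in operator theory [1, 2, 10]. The converse needs a construction, which realizes any prescribed triangular matrix in the Hessian of an approximation problem without increasing the corner bound.

Section 2 collects the required facts on tangent spaces and triangular matrices. Section 3 contains the logarithmic gap condition (Theorem 3.1 and Corollary 3.2) and the rate of ALS (Theorem 3.5). Global optimality is treated in Section 4 (Theorem 4.1). The matching examples are given in Section 5 (Theorem 5.1 and Corollary 5.2).

## 2. Tangent spaces and triangular matrices

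We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral or operator norm, and $\|\cdot\|_*$ for the nuclear norm.

### 2.1. The TT format

Let $d\ge2$. For $X\in\mathbb R^{n_1\times\cdots\times n_d}$ and $1\le k<d$, the unfolding $X^{(k)}$ has the first $k$ modes as its row index. Given $\mathbf r=(r_1,\dots,r_{d-1})$, let $\mathcal T_{\mathbf r}$ and $\mathcal T_{\le\mathbf r}$ be the sets of tensors with $\operatorname{rank}X^{(k)}=r_k$ and $\operatorname{rank}X^{(k)}\le r_k$ for all $k$, respectively. Throughout, $r$ is an integer with $r\ge\max_kr_k$.

The set $\mathcal T_{\le\mathbf r}$ is the image of the multilinear map
$$\tau(U)(x_1,\dots,x_d)=U_1(x_1)\cdots U_d(x_d),\qquad U_i(x_i)\in\mathbb R^{r_{i-1}\times r_i},\quad r_0=r_d=1.$$
Its relatively open subset $\mathcal T_{\mathbf r}$ is an embedded submanifold, and $\tau$ restricts to a submersion onto it [8, 16].

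Fix $X=\tau(U)\in\mathcal T_{\mathbf r}$. Let $\widehat U_i$ be the matrix obtained by stacking the $U_i(x_i)$. We choose $U$ left orthonormal, that is, $\widehat U_i^T\widehat U_i=I$ for $i<d$. Then $X^{(k)}=U^{\le k}U^{\ge k+1}$, where the first factor has orthonormal columns and the second has full row rank. The *gauge space* is
$$\mathcal W=\{W=(W_1,\dots,W_d)\mid \widehat W_i^T\widehat U_i=0\text{ for }i<d\}.$$

Let $J$ be a $C^2$ functional on the tensor space with $J''\succeq I$ everywhere. Every strongly convex $C^2$ functional has this property after scaling. Put $F=J\circ\tau$ and
$$Z=-\nabla J(X),\qquad \sigma_k=\sigma_{r_k}(X^{(k)}),\qquad \rho=\max_{1\le k<d}\frac{\|Z^{(k)}\|_2}{\sigma_k}.$$
In the *least squares case* $J=\frac12\|Y-\cdot\|^2$, we have $Z=Y-X$.

We call $X$ *critical* if $Z$ is orthogonal to the tangent space $T$ of $\mathcal T_{\mathbf r}$ at $X$. A critical point at which $F''(U)$ is positive definite on $\mathcal W$ is a strict local minimizer and satisfies the main assumption (MA) of [15]. We call such a point a *nondegenerate local minimizer*.

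### 2.2. Projectors and the Hessian

For $1\le k<d$, let $P_k$ multiply the $k$-th unfolding from the left by the orthogonal projector onto the column space of $X^{(k)}$. Let $Q_k$ multiply it from the right by the orthogonal projector onto the row space. Set $P_0=Q_d=I$ and $P_d=0$.

The ranges of the $P_k$ decrease and those of the $Q_k$ increase. For $i\le j$, the projectors $P_i$ and $Q_j$ commute. Hence
$$I=\sum_{i=1}^d(P_{i-1}-P_i)Q_i+\sum_{i<j}(P_{i-1}-P_i)(Q_j-Q_{j-1})\tag{2.1}$$
is a sum of mutually orthogonal projectors. The first sum is the orthogonal projector $\Pi$ onto $T$; see [11]. Put
$$T_i=\operatorname{ran}(P_{i-1}-P_i)Q_i,\qquad V_i=\operatorname{ran}P_{i-1}Q_i,\qquad B_i=\operatorname{ran}P_iQ_i.$$
Then
$$T=T_1\oplus\cdots\oplus T_d,\qquad V_i=T_i\oplus B_i,\qquad B_i\subseteq V_{i+1}\ \ (i<d),\qquad B_d=\{0\}.\tag{2.2}$$

The map $W_i\mapsto\tau(U_1,\dots,W_i,\dots,U_d)$ is a bijection onto $V_i$, and the gauge condition singles out $T_i$. So $\tau'(U)$ maps $\mathcal W$ bijectively onto $T$. For $\xi\in T$ we write $\xi_i$ for its component in $T_i$, and $\xi_G=\sum_{i\in G}\xi_i$ for an index set $G$.

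Let $\xi,\eta\in T$ correspond to $W,W'\in\mathcal W$. For $i<j$ define
$$\xi_i*\eta_j=\tau(U_1,\dots,W_i,\dots,W'_j,\dots,U_d)\ \in\ \operatorname{ran}(P_{i-1}-P_i)\cap\operatorname{ran}Q_j,\tag{2.3}$$
and extend this product bilinearly. Define $L\colon T\to T$ by
$$\langle\xi,L\eta\rangle=\sum_{i<j}\langle Z,\xi_i*\eta_j\rangle.$$
This operator is strictly upper triangular with respect to the blocks $T_i$. The chain rule gives
$$F''(U)[W,W]=J''(X)[\xi,\xi]-2\langle\xi,L\xi\rangle,\qquad W\in\mathcal W,\quad\xi=\tau'(U)W.\tag{2.4}$$

The $k$-th unfoldings of $P_kZ$ and $Q_kZ$ have rank at most $r$, so both tensors have norm at most $\sqrt r\rho\sigma_k$. Consequently, if $M'\in\operatorname{ran}Q_k$ and $M''\in\operatorname{ran}P_k$ are orthogonal, then
$$|\langle Z,M'+M''\rangle|\le\sqrt{2r}\,\rho\,\sigma_k\|M'+M''\|.\tag{2.5}$$

We will twice use the *bisection* of $\{1,\dots,d\}$. Starting from $(0,d]$, every integer interval $(a,b]$ with more than one element is split into two halves $(a,k]$ and $(k,b]$ of nearly equal size. There are $d-1$ splits $(a,k,b)$, arranged in $\lceil\log_2d\rceil$ generations. The intervals split in one generation are disjoint. Every pair $i<j$ satisfies $a<i\le k<j\le b$ for exactly one split.

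### 2.3. Matrices with bounded corners

Let $A$ be a real, strictly upper triangular matrix of size $n+1$. Its *corners* are the submatrices $(A_{ij})_{i\le k<j}$ for $k=1,\dots,n$. Let $c(A)$ be the largest of their spectral norms, and define
$$K_n=\max\{\|A\|_2\mid c(A)\le1\}.$$
The sequence is nondecreasing, with $K_1=1$ and $K_2=2/\sqrt3$.

By Arveson's distance formula [2], $K_n$ is the norm of triangular truncation on $n\times n$ matrices, whose growth is known [1, 10]. We use only the definition and the following bounds. Their short proof is included for completeness; the factorization in it goes back to [5].

**Proposition 2.1.** *For all $n\ge1$ we have $\frac1\pi\ln n-\frac13\le K_n\le\frac1\pi\ln n+\frac43$.*

*Proof.* The Taylor coefficients $\beta_l=4^{-l}\binom{2l}{l}$ of $(1-z)^{-1/2}$ satisfy $\sum_{k=i}^{j-1}\beta_{k-i}\beta_{j-1-k}=1$. If $c(A)\le1$, the Cauchy–Schwarz inequality therefore gives
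$$x^TAy=\sum_{k=1}^n\sum_{i\le k<j}(\beta_{k-i}x_i)A_{ij}(\beta_{j-1-k}y_j)\le\|x\|\|y\|\sum_{l=0}^{n-1}\beta_l^2.$$
Since $\beta_l^2\le1/(\pi l)$ for $l\ge1$, the upper bound follows.

For the lower bound take $A_{ij}=1/(\pi(j-i))$. Hilbert's inequality gives $c(A)\le1$. Testing with $(1,\dots,1,0)$ and $(0,1,\dots,1)$ yields
$$\|A\|_2\ge\frac1{\pi n}\sum_{l=1}^n\frac{n+1-l}{l}\ge\frac{\ln n-1}\pi.\qquad\square$$

## 3. The Hessian and the local convergence of ALS

The results of this section involve the constants
$$\lambda=\min\{K_{d-1},\,K_r+\sqrt2\},\qquad\kappa=\min\{\lceil\log_2d\rceil,\,2\lambda\}.$$
With $m=\min\{d,r\}$, Proposition 2.1 gives $\lambda\le\frac1\pi\ln m+3$ and $\kappa\le\frac2\pi\ln m+6$.

### 3.1. A logarithmic gap condition

The point $X$ need not be critical in this subsection.

**Theorem 3.1.** *For every $W\in\mathcal W$,*
$$F''(U)[W,W]\ge(1-\kappa\rho)\,\|\tau'(U)W\|^2.$$
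*In particular, a critical point with $\kappa\rho<1$ is a nondegenerate local minimizer.*

**Corollary 3.2.** *In the least squares case, let $\overline\sigma_k$ and $\underline\sigma_k$ be the singular values of $Y^{(k)}$ with indices $r_k$ and $r_k+1$. Let $\delta_k$ be the spectral norm distance from $X^{(k)}$ to a rank-$r_k$ truncated SVD of $Y^{(k)}$. If*
$$\delta_k<\frac{\overline\sigma_k-\kappa\,\underline\sigma_k}{\kappa+1}\qquad\text{for }k=1,\dots,d-1,$$
*then $F''(U)$ is positive definite on $\mathcal W$.*

*Proof.* We have $\|Z^{(k)}\|_2\le\underline\sigma_k+\delta_k$ and $\sigma_k\ge\overline\sigma_k-\delta_k$. The hypothesis thus gives $\kappa\rho<1$. $\square$

Two features of the corollary deserve mention.

1. It is [15, Theorem 4.2] with $\kappa$ in place of $d-1$. One always has $\kappa\le d-1$. For $d=64$, the required gap drops from $63$ to at most $6$.
2. For bounded TT ranks, the required gap is bounded independently of $d$.

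The proof of the theorem rests on two lemmas.

**Lemma 3.3.** *Let $\xi\in T_1\oplus\cdots\oplus T_k$ and $\eta\in T_{k+1}\oplus\cdots\oplus T_d$. Then*
$$(\xi*\eta)^{(k)}=\xi^{(k)}(X^{(k)})^\dagger\eta^{(k)},\tag{3.1}$$
*where $\dagger$ denotes the pseudoinverse. Consequently,*
$$\|(\xi*\eta)^{(k)}\|_*\le\frac{\|\xi\|\|\eta\|}{\sigma_k},\qquad|\langle\xi,L\eta\rangle|\le\rho\|\xi\|\|\eta\|.$$

*Proof.* In $\xi$ only components up to the $k$-th are varied, so $\xi^{(k)}=CU^{\ge k+1}$ for some matrix $C$. Similarly $\eta^{(k)}=U^{\le k}D$, and (2.3) gives $(\xi*\eta)^{(k)}=CD$. Since $U^{\ge k+1}(X^{(k)})^\dagger U^{\le k}=I$, this proves (3.1).

The nuclear norm of a product is at most the product of the Frobenius norms, which gives the first estimate. The second follows from the duality of the spectral and the nuclear norm. $\square$

**Lemma 3.4.** *We have $\|L\|_2\le\lambda\rho$.*

*Proof.* Let $\xi,\eta\in T$ be unit vectors, and partition $\{1,\dots,d\}$ into consecutive intervals $G_1,\dots,G_p$ with $p\ge2$. We first show that
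$$\Big|\sum_{g<h}\langle\xi_{G_g},L\eta_{G_h}\rangle\Big|\le K_{p-1}\rho.\tag{3.2}$$
Let $\hat\xi_g$ and $\hat\eta_h$ be the normalizations of $\xi_{G_g}$ and $\eta_{G_h}$, with zero vectors left unchanged. Put $A_{gh}=\langle\hat\xi_g,L\hat\eta_h\rangle$ for $g<h$, and $A_{gh}=0$ otherwise. Lemma 3.3, applied to $\sum_{g\le l}x_g\hat\xi_g$ and $\sum_{h>l}y_h\hat\eta_h$, shows that $c(A)\le\rho$. Hence $\|A\|_2\le K_{p-1}\rho$, which implies (3.2). The partition into singletons yields $\|L\|_2\le K_{d-1}\rho$.

For the second bound we adapt the partition to $\eta$. Choose $k$ with $\sigma_k$ minimal, and put $s_j=\sum_{l\le j}\|\eta_l\|^2$. Group the indices $j$ according to which of the intervals $[0,\frac1r],(\frac1r,\frac2r],\dots,(1-\frac1r,1]$ contains $s_j$. If $k$ and $k+1$ lie in the same group, split it between them. This gives $2\le p\le r+1$ groups.

Let $b(i)$ be the last index in the group of $i$. The part of $\langle\xi,L\eta\rangle$ not covered by (3.2) is $\langle Z,\sum_iM_i\rangle$, where $M_i=\xi_i*\eta_{(i,b(i)]}$. Since $\|\eta_{(i,b(i)]}\|^2\le1/r$, Lemma 3.3 at the cut $i$ gives
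$$\|M_i\|\le\frac{\|\xi_i\|}{\sigma_k\sqrt r}.$$
By (2.3), the $M_i$ are mutually orthogonal. They lie in $\operatorname{ran}Q_k$ for $i\le k$ and in $\operatorname{ran}P_k$ for $i>k$. So (2.5) bounds this part by $\sqrt2\rho$, and $\|L\|_2\le(K_r+\sqrt2)\rho$. $\square$

*Proof of Theorem 3.1.* By (2.4) it suffices to show that $2\langle\xi,L\xi\rangle\le\kappa\rho\|\xi\|^2$. Lemma 3.4 gives this with the constant $2\lambda$. Summing over the splits of the bisection and using Lemma 3.3, we also get
$$2\langle\xi,L\xi\rangle=2\sum_{(a,k,b)}\langle\xi_{(a,k]},L\xi_{(k,b]}\rangle\le\rho\sum_{(a,k,b)}\|\xi_{(a,b]}\|^2\le\lceil\log_2d\rceil\rho\|\xi\|^2.\qquad\square$$

### 3.2. The rate of ALS

We now consider the least squares case at a critical point $X$. The $i$-th ALS micro-step $S_i$ minimizes $F$ over the $i$-th component. In terms of tensors, it projects $Y$ orthogonally onto the space $V_i$ of the current iterate. Thus $S_i$ is a smooth map on $\mathcal T_{\mathbf r}$ near $X$, and it fixes $X$. A forward and backward sweep is
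$$S=S_1\circ\cdots\circ S_{d-1}\circ S_d\circ S_{d-1}\circ\cdots\circ S_1.$$
Let $q$ be the spectral radius of $S'(X)\colon T\to T$. At a nondegenerate local minimizer, this is the local convergence rate in [15, Theorem 3.10].

**Theorem 3.5.** *In the least squares case, at every nondegenerate local minimizer,*
$$q=\|L(I-L)^{-1}\|_2^2<1.\tag{3.3}$$
*Every critical point with $\lambda\rho<1/2$ is such a minimizer and satisfies*
$$q\le\Big(\frac{\lambda\rho}{1-\lambda\rho}\Big)^2.\tag{3.4}$$

For $d=2$ one has $L^2=0$ and $\|L\|_2=\rho$, so (3.3) reduces to the rate $\rho^2$ of [13].

*Proof.* Since $X$ is critical, $F''(U)$ is the pullback under $\tau'(U)$ of a symmetric bilinear form $h$ on $T$. By (2.4),
$$h(\xi,\eta)=\langle\xi,H\eta\rangle,\qquad H=I-L-L^T.$$
Assume that $H$ is positive definite. For a subspace $V\subseteq T$, let $R_V$ be the $h$-orthogonal projector onto the $h$-orthogonal complement of $V$.

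The $i$-th micro-step changes the $i$-th component so that the $i$-th partial derivative of $F$ vanishes. Linearizing this equation shows that $S_i'(X)\xi$ differs from $\xi$ by an element of $V_i$ and is $h$-orthogonal to $V_i$. Thus $S_i'(X)=R_{V_i}$.

The spaces $V_i$ overlap, but the overlap has no effect on a sweep. Since $\tau$ is linear in its $i$-th argument, $h$ agrees with the Euclidean inner product on $V_i$. By (2.2) we get $R_{V_i}=R_{B_i}R_{T_i}$ and $R_{V_{i+1}}R_{B_i}=R_{V_{i+1}}$. Hence $R_{V_{i+1}}R_{V_i}=R_{V_{i+1}}R_{T_i}$. Using this for $i=1,\dots,d-1$ in turn, together with $V_d=T_d$, we obtain
$$G:=R_{V_d}\cdots R_{V_1}=R_{T_d}\cdots R_{T_1}=I-(I-L^T)^{-1}H.$$
The last expression is the block Gauss–Seidel iteration matrix of $H$, whose diagonal blocks are identities.

The backward sweep is the $h$-adjoint $G^*=I-(I-L)^{-1}H$. Now use the identities $(I-L)+(I-L^T)-H=I$ and $H=(I-L^T)(I-L)-L^TL$. They give
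$$S'(X)=G^*G=I-(I-L)^{-1}(I-L^T)^{-1}H=(I-L)^{-1}(I-L^T)^{-1}L^TL.$$
This operator is similar to $C^TC$ with $C=L(I-L)^{-1}$. Moreover $\|C\|_2<1$, because $\|(I-L)\xi\|^2-\|L\xi\|^2=h(\xi,\xi)>0$ for $\xi\ne0$. This proves (3.3). The remaining assertions follow from Lemma 3.4 and the Neumann series. $\square$

## 4. Global optimality

We return to a general $J$ and an arbitrary $X\in\mathcal T_{\mathbf r}$. Put
$$\gamma=\min\Big\{(d-1)\sqrt{2/d},\ \ \sqrt{d-1}+2\lceil\log_2d\rceil,\ \ 1+2\sqrt r\Big\}.$$

**Theorem 4.1.** *Whenever $X+E\in\mathcal T_{\le\mathbf r}$,*
$$J(X+E)-J(X)\ge\frac{1-\gamma\rho}2\|E\|^2-\|\Pi Z\|\,\|E\|.\tag{4.1}$$
*If $\gamma\rho<1$, every minimizer of $J$ on $\mathcal T_{\le\mathbf r}$ therefore lies within distance $2\|\Pi Z\|/(1-\gamma\rho)$ of $X$. If in addition $X$ is critical, it is the unique global minimizer.*

For $d=2$ we have $\gamma=1$, which is the matrix criterion of [4]. Also, $\gamma\le d-1$ for all $d$. So at a critical point, the hypotheses of [15, Theorem 4.2] already imply that $X$ is the unique best approximation.

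We need a refinement of the matrix curvature bound of [4] that keeps the four blocks of the perturbation apart.

**Lemma 4.2.** *Let $X+E\in\mathcal T_{\le\mathbf r}$ and $0\le a<k<b\le d$. Put*
$$\begin{aligned}E_{11}&=P_kQ_kE,&E_{12}&=P_k(Q_b-Q_k)E,\\E_{21}&=(P_a-P_k)Q_kE,&E_{22}&=(P_a-P_k)(Q_b-Q_k)E.\end{aligned}$$
*Then*
$$\sigma_k\|E_{22}^{(k)}\|_*\le\|E_{21}\|\|E_{12}\|+\|E_{22}\|\|E_{11}\|.\tag{4.2}$$

*Proof.* On the $k$-th unfolding, $P_a$ acts from the left and $Q_b$ from the right. Hence the $k$-th unfolding of $P_aQ_b(X+E)=X+P_aQ_bE$ has rank at most $r_k$. In adapted orthonormal bases, and without its zero rows and columns, it reads
$$\begin{pmatrix}\Sigma+E_{11}&E_{12}\\E_{21}&E_{22}\end{pmatrix},$$
where $\Sigma$ is an $r_k\times r_k$ matrix with smallest singular value $\sigma_k$.

We prove (4.2) for every block matrix of this form with rank at most $r_k$. By perturbing the factors of a rank factorization and using continuity, we may assume that $\Sigma+E_{11}$ is invertible. Then $C=E_{21}(\Sigma+E_{11})^{-1}$ satisfies
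$$E_{22}=CE_{12},\qquad C\Sigma=E_{21}-CE_{11}.$$
Let $C=\sum_\nu c_\nu u_\nu w_\nu^T$ be an SVD. The second identity gives
$$\sigma_kc_\nu\le\|u_\nu^TE_{21}\|+c_\nu\|w_\nu^TE_{11}\|.$$
Multiply by $\|w_\nu^TE_{12}\|$ and use $u_\nu^TE_{22}=c_\nu w_\nu^TE_{12}$. This yields
$$\sigma_k\|u_\nu^TE_{22}\|\le\|u_\nu^TE_{21}\|\|w_\nu^TE_{12}\|+\|u_\nu^TE_{22}\|\|w_\nu^TE_{11}\|.$$
Since $E_{22}=\sum_\nu u_\nu u_\nu^TE_{22}$, its nuclear norm is at most $\sum_\nu\|u_\nu^TE_{22}\|$. Summation over $\nu$ and the Cauchy–Schwarz inequality complete the proof. $\square$

*Proof of Theorem 4.1.* Let $N=(I-\Pi)E$. Strong convexity gives
$$J(X+E)-J(X)\ge\tfrac12\|E\|^2-\langle\Pi Z,E\rangle-\langle Z,N\rangle.$$
It thus suffices to prove that $2\langle Z,N\rangle\le\gamma\rho\|E\|^2$.

By (2.1), $N$ is an orthogonal sum of terms indexed by the pairs $i<j$. The block $E_{22}$ of a triple $(a,k,b)$ collects the terms with $a<i\le k<j\le b$, and $\langle Z,E_{22}\rangle\le\rho\sigma_k\|E_{22}^{(k)}\|_*$. The three entries of $\gamma$ come from three ways of grouping the pairs.

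*First grouping.* Use the triples $(k-1,k,d)$ for $k=1,\dots,d-1$, and call their blocks $N_k$. Let $\epsilon_k=\|(P_{k-1}-P_k)E\|$, so that $\sum_{k=1}^d\epsilon_k^2=\|E\|^2$. By the Cauchy–Schwarz inequality, the right side of (4.2) is at most $\epsilon_k\|P_kE\|$. Therefore
$$\sum_{k=1}^{d-1}\sigma_k^2\|N_k^{(k)}\|_*^2\le\sum_{k<j}\epsilon_k^2\epsilon_j^2\le\frac{d-1}{2d}\|E\|^4.\tag{4.3}$$
Another application of Cauchy–Schwarz gives $2\langle Z,N\rangle\le(d-1)\sqrt{2/d}\,\rho\|E\|^2$.

*Second grouping.* Use the splits of the bisection. Within one generation, the projectors $P_a-P_k$ are mutually orthogonal, and so are the projectors $Q_b-Q_k$. The products $\|E_{21}\|\|E_{12}\|$ of one generation thus sum to at most $\|E\|^2$.

Next, $\|E_{11}\|\le\|\Pi E\|$ because $B_k\subseteq T$. The $d-1$ blocks $E_{22}$ are orthogonal and sum to $N$. Hence
$$\sum\|E_{22}\|\|E_{11}\|\le\sqrt{d-1}\,\|N\|\|\Pi E\|\le\tfrac12\sqrt{d-1}\,\|E\|^2.$$
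Together, these estimates give $2\langle Z,N\rangle\le(\sqrt{d-1}+2\lceil\log_2d\rceil)\rho\|E\|^2$.

*Third grouping.* Choose $k$ with $\sigma_k$ minimal. The pairs $i\le k<j$ form the block of the triple $(0,k,d)$. By (4.2), they contribute at most $\frac12\rho\|E\|^2$ to $\langle Z,N\rangle$.

The pairs with $j\le k$ sum to an element of $\operatorname{ran}Q_k$, and those with $i>k$ to an element of $\operatorname{ran}P_k$. By (4.3), $\sigma_k\|N\|\le\|E\|^2/\sqrt2$. So (2.5) bounds their joint contribution by $\sqrt r\rho\|E\|^2$. Hence $2\langle Z,N\rangle\le(1+2\sqrt r)\rho\|E\|^2$. $\square$

## 5. Sharpness of the estimates

All examples in this section are least squares problems with $n_1=\dots=n_d=3r-2$ and $\mathbf r=(r,\dots,r)$.

**Theorem 5.1.** *Let $d,r\ge2$, $m=\min\{d,r\}$ and $\rho>0$.*

*(i) There is a critical point with ratio $\rho$ at which the smallest eigenvalue of $H=I-L-L^T$ is $1-K_{m-1}\rho$. If $K_{m-1}\rho<1$, its ALS rate is $q=(K_{m-1}\rho)^2$.*

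*(ii) If $\rho\sqrt{m-1}\ge1+\frac1{2r-2}$, there is a critical point with ratio $\rho$ that is not a best approximation. If also $\rho<1$, it is a nondegenerate local minimizer with $q=\rho^2$.*

*(iii) For fixed $d$ and $\rho<1$, the examples in (i) and (ii) satisfy $\underline\sigma_k\le\rho$ for all $k$, while $\overline\sigma_k\to1$ and $\delta_k\to0$ as $r\to\infty$. The notation is that of Corollary 3.2.*

By (iii), no factor below $K_{d-1}$ can serve for all ranks in Corollary 3.2, even when $X$ is required to be arbitrarily close to all truncated SVDs.

To combine the upper and lower bounds, consider all critical points of full TT rank, for all mode sizes and all $\mathbf r$ with entries at most $r$. Let $\kappa^*(d,r)$ be the least factor such that $\kappa^*\rho<1$ implies nondegenerate local minimality. Let $\gamma^*(d,r)$ be the least factor such that $\gamma^*\rho<1$ implies global minimality. In the least squares case, let $q^*(d,r,\rho)$ be the supremum of $q$ over the points with ratio $\rho$.

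**Corollary 5.2.** *For $d,r\ge2$ and $m=\min\{d,r\}$,*
$$\tfrac1\pi\ln m-1\le\kappa^*\le\tfrac2\pi\ln m+6,\qquad\sqrt{m-1}-\tfrac13\le\gamma^*\le1+2\sqrt m.$$
*If $r\ge d$, then also $\gamma^*\le\sqrt{d-1}+2\lceil\log_2d\rceil$, and for $K_{d-1}\rho<1/2$,*
$$(K_{d-1}\rho)^2\le q^*\le\Big(\frac{K_{d-1}\rho}{1-K_{d-1}\rho}\Big)^2.$$

*Proof.* The upper bounds follow from Theorems 3.1, 3.5 and 4.1; note that $\lambda=K_{d-1}$ for $r\ge d$. Theorem 5.1 gives the lower bound for $q^*$, as well as
$$\kappa^*\ge K_{m-1},\qquad\gamma^*\ge\sqrt{m-1}\,\Big(1-\frac1{2r-1}\Big).$$
It remains to apply Proposition 2.1 and the inequality $3\sqrt{r-1}\le2r-1$. $\square$

For instance, in order three and with $r\ge3$, the worst-case rate is $\frac43\rho^2(1+O(\rho))$.

### 5.1. Prescribing the triangular matrix

Put $R=r-1$. In every mode choose an orthonormal basis
$$e_0,e_1,\dots,e_R,\qquad f_1,\dots,f_R,\qquad g_1,\dots,g_R.$$
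We write tensor products of basis vectors as words, with exponents denoting repetition. The letters $f_\mu$ and $g_\mu$ are called *marked*.

Let $A$ be a strictly upper triangular $m\times m$ matrix, padded with zeros to size $d\times d$. Define
$$X=\sum_{\mu=0}^Re_\mu^d,\qquad Z_{ij}=\frac1R\sum_{\mu,\nu=1}^Re_\mu^{i-1}f_\mu\,e_0^{j-i-1}g_\nu\,e_\nu^{d-j},\qquad Y=X+\sum_{i<j}A_{ij}Z_{ij}.\tag{5.1}$$
The $Z_{ij}$ are orthonormal. Every unfolding of $X$ has rank $r$, and all its nonzero singular values equal one.

The idea is that $Z_{ij}$ has rank one at the cuts between $i$ and $j$, but is spread over $R$ equal singular values at every other cut. The spectral norm of an unfolding then sees essentially one corner of $A$, whereas the Hessian sees all of $A$.

**Lemma 5.3.** *For the problem* (5.1), *the following hold.*

*(i) The point $X$ is critical, and $\rho=c(A)$.*

*(ii) We have $L^2=0$ and $\|L\|_2=\|A\|_2$.*

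*(iii) Let $\epsilon=\|A\|/\sqrt R$. If $\rho+\epsilon<1$, then $|\overline\sigma_k-1|\le\epsilon$, $\underline\sigma_k\le\rho$ and $\delta_k\le2\epsilon$ for all $k$.*

*Proof.* (i) The space $V_i$ is spanned by the words $e_\mu^{i-1}\ell\,e_\nu^{d-i}$, where $\ell$ is any letter. These words have at most one marked letter, and the words in $Z=Y-X$ have two. So $X$ is critical.

Fix $k$. Write $Z^{(k)}=Z_{\rm l}+Z_{\rm c}+Z_{\rm r}$, where the three parts contain the terms with $j\le k$, with $i\le k<j$, and with $k<i$, respectively. Their row words have $2$, $1$ and $0$ marked letters, and their column words have $0$, $1$ and $2$. They therefore occupy disjoint rows and disjoint columns, and $\|Z^{(k)}\|_2$ is the largest of their spectral norms.

The central part is $Z_{\rm c}=\sum_{i\le k<j}A_{ij}u_iv_j^T$, with the orthonormal families
$$u_i=R^{-1/2}\sum_{\mu=1}^Re_\mu^{i-1}f_\mu e_0^{k-i},\qquad v_j=R^{-1/2}\sum_{\nu=1}^Re_0^{j-k-1}g_\nu e_\nu^{d-j}.$$
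Its spectral norm is that of the $k$-th corner of $A$.

The nonzero rows of $Z_{\rm r}$ are indexed by $e_\mu^k$ with $1\le\mu\le R$. They are orthogonal, since row $\mu$ contains only words with the letter $f_\mu$. Each has squared norm $R^{-1}\sum_{k<i<j}A_{ij}^2$. Thus $\|Z_{\rm r}\|_2\le\epsilon$. The same argument for columns gives $\|Z_{\rm l}\|_2\le\epsilon$.

The matrix $A$ has at most $m-1\le R$ nonzero rows, and the nonzero entries of each row lie in one corner. Hence $\epsilon\le c(A)$, and $\rho=c(A)$ follows.

(ii) For $i<d$, $j>1$ and $0\le\mu\le R$, put
$$x_{i,\mu}=R^{-1/2}\sum_{\nu=1}^Re_\nu^{i-1}f_\nu e_\mu^{d-i}\in T_i,\qquad y_{j,\mu}=R^{-1/2}\sum_{\nu=1}^Re_\mu^{j-1}g_\nu e_\nu^{d-j}\in T_j.$$
Together, these tensors form an orthonormal family.

The words in $\xi_i*\eta_j$ can have marked letters only at positions $i$ and $j$. Thus $\langle Z,\xi_i*\eta_j\rangle=A_{ij}\langle Z_{ij},\xi_i*\eta_j\rangle$. At the cut $k=i$ we have $Z_{ij}^{(i)}=u_iv_j^T$ and $(X^{(i)})^\dagger=(X^{(i)})^T$. So (3.1) gives
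$$\langle Z_{ij},\xi_i*\eta_j\rangle=\sum_{\mu=0}^R\langle x_{i,\mu},\xi_i\rangle\,\langle e_\mu^i\otimes v_j,\eta_j\rangle.$$
The tensor $e_\mu^i\otimes v_j$ equals $y_{j,\mu}$ if $\mu=0$ or $j=i+1$. Otherwise it is orthogonal to $V_j$. Consequently,
$$L=\sum_{i<j}A_{ij}\,x_{i,0}\langle y_{j,0},\cdot\rangle+\sum_{\mu=1}^R\sum_{i<d}A_{i,i+1}\,x_{i,\mu}\langle y_{i+1,\mu},\cdot\rangle.$$
The $x$'s are orthogonal to the $y$'s, so $L^2=0$. Also $\|L\|_2=\max\{\|A\|_2,\max_i|A_{i,i+1}|\}=\|A\|_2$.

(iii) The matrix $Y^{(k)}$ is the direct sum of $Z_{\rm c}$ and $C=X^{(k)}+Z_{\rm l}+Z_{\rm r}$, and $\|C-X^{(k)}\|_2\le\epsilon$. The $r$ largest singular values of $C$ lie in $[1-\epsilon,1+\epsilon]$, and the others are at most $\epsilon\le\rho$. Since $\|Z_{\rm c}\|_2\le\rho<1-\epsilon$, the truncated SVD of $Y^{(k)}$ is that of $C$. It differs from $C$ by at most $\epsilon$ in the spectral norm. The three estimates follow. $\square$

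### 5.2. Proof of Theorem 5.1

By Lemma 5.3(ii), the smallest eigenvalue of $H$ is $1-\|A\|_2$. If $\|A\|_2<1$, then (3.3) gives $q=\|A\|_2^2$. Choosing $A$ with $c(A)=\rho$ and $\|A\|_2=K_{m-1}\rho$ proves (i).

For (ii), put $n=m-1$. Take $A_{i,i+1}=\rho$ for $i\le n$, with all other entries zero. Then $c(A)=\|A\|_2=\rho$, which settles the local assertions. Moreover $\|Y-X\|^2=n\rho^2$.

We construct a better approximation by giving up the term $e_0^d$. This frees one unit of rank at every cut, which is used to recover all $n$ terms of the residual. A similar exchange underlies the Tucker examples in [7].

Let $C_i$ be the $r\times r$ matrix with vector entries, indexed by $0,\dots,R$, whose only nonzero entries are
$$C_i(\mu,\mu)=e_\mu,\qquad C_i(\mu,0)=\frac{s_i}Rf_\mu,\qquad C_i(0,\mu)=g_\mu\qquad(1\le\mu\le R).$$
Here $s_i=n^{-1/2}$ for $i\le n$, and $s_i=0$ otherwise. Define
$$X'=\sum_{\substack{\mu_0,\dots,\mu_d\\ \mu_0\ne0,\ \mu_d\ne0}}C_1(\mu_0,\mu_1)\otimes\cdots\otimes C_d(\mu_{d-1},\mu_d)\ \in\ \mathcal T_{\le\mathbf r}.$$

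Different index sequences with nonzero contribution give different words. Sort them by the number $p$ of zeros they contain.

- The part with $p=0$ is $X-e_0^d$.
- The part with $p=1$ is $n^{-1/2}\sum_{i\le n}Z_{i,i+1}$.
- For $p\ge2$ there are at most $\binom np$ choices for the positions of the zeros, and $R^{p+1}$ choices for the labels of the remaining segments. Each word has coefficient $(R\sqrt n)^{-p}$. The squared norm of this part is at most $R^{1-p}/p!$.

The parts with $p\ge2$ have total squared norm less than $1/R$. Hence
$$\|Y-X'\|^2<1+n\big(\rho-n^{-1/2}\big)^2+\frac1R=\|Y-X\|^2-2\Big(\rho\sqrt n-1-\frac1{2R}\Big).$$
This proves (ii).

Finally, $\|A\|^2\le(d-1)\rho^2$ in both examples, so $\epsilon\to0$ as $r\to\infty$. Also $\underline\sigma_k\le\|Z^{(k)}\|_2\le\rho$ for every $r$. Part (iii) now follows from Lemma 5.3(iii). $\square$

## 6. Conclusions and perspectives

For matrices, one threshold for the ratio $\rho$ separates the global minimizer from the saddle points. For tensor trains there are two, and they move apart as $m=\min\{d,r\}$ grows. At a critical point of full TT rank, a ratio below a constant multiple of $1/\log m$ guarantees a nondegenerate local minimum and local convergence of ALS. A ratio below a constant multiple of $1/\sqrt m$ guarantees global optimality. Neither order can be improved. Between the two thresholds, ALS can converge quickly to a tensor that nearly reproduces the truncated SVD of every unfolding and is still not a best approximation.

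One constant is left open. For $r\ge d$ we have $K_{d-1}\le\kappa^*\le2K_{d-1}$. The lower bound would be asymptotically exact if $\|L^2\|_2=o(\rho^2\log^2d)$ held uniformly. Our examples have $L^2=0$, but we have not proved such an estimate in general. It would also be of interest to find the corresponding thresholds for other tree tensor networks, where the cuts are no longer linearly ordered.
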